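# A Sharp Threshold for Variance Suppression by Local Adversaries in Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) perturbs the model along a minibatch gradient, which may barely raise the population loss. VaSSO counters this *friendly adversary* by averaging past gradients. We determine how much any such remedy can guarantee. We consider $T$ steps with stepsize $\eta\propto T^{-1/2}$ and radius $o(T^{-1/4})$, in unrestricted dimension. The adversary may have unlimited memory, but it inspects each minibatch only inside that iteration's perturbation ball. Let $\sigma^2$ bound the gradient variance, let $\lambda$ bound the population curvature from above, and suppose the mean squared gradient along the run is at least $\kappa\eta\lambda\sigma^2$. As first $T$ and then the minibatch smoothness constant grow, the minimax root mean square uphill slope along the perturbation, in units of $\sigma\sqrt{\eta\lambda}$, tends to $0$ for $\kappa\le1$ and to $(\sqrt{2\kappa-1}-1)/\sqrt2$ for $\kappa>1$. This requires an initial loss gap above an explicit constant. Above the threshold, VaSSO with averaging weight $\eta\lambda\sqrt{2\kappa-1}$ attains the value. Below it, for radii up to a small multiple of $\eta\sigma$, we give randomly rotated losses on which plain SAM has asymptotically the largest mean slope among all these adversaries, and VaSSO with any fixed weight is strictly weaker.

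## 1 Introduction

SAM trains a model against an adversary that perturbs its parameters within a small ball (Foret et al., 2021). The ideal first-order adversary follows the population gradient, whereas the practical one follows a minibatch gradient. Li and Giannakis (2023) observed that the latter can be harmless on other data, and called it friendly. Their method, VaSSO, follows an exponential moving average (EMA) of minibatch gradients. They proved a smaller bound on its mean square error (MSE), and deduced that its linearization is more stable.

These guarantees do not say whether the perturbation points uphill. The error bounds are much larger than the typical gradient along the run. It is also natural to ask whether a more elaborate use of the same minibatches could beat an EMA.

We answer both questions for *local* adversaries, which may examine every minibatch loss seen so far, each on the ball where it was used. Throughout, the base optimizer is SGD with $\eta\propto T^{-1/2}$, the radius is $\rho=o(T^{-1/4})$, and the dimension is unrestricted. The impossibility results need the allowed initial gap to exceed an explicit constant. Our contributions are the following.

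- **A limit for all local adversaries.** We construct a fixed loss with i.i.d. minibatches that imitates a quadratic bowl with a randomly moving center. It caps the strength of every local adversary.
- **Exact optimality of VaSSO.** With a suitable weight, VaSSO meets this cap, including the constant, in the limit where the minibatch smoothness constant is large relative to the population curvature $\lambda$. The minimax value has a threshold at squared gradient norm $\eta\lambda\sigma^2$, which is twice the noise floor of SGD.
- **An example where SAM cannot be improved.** Below the threshold, for $\rho$ up to a small multiple of $\eta\sigma$, memory is asymptotically useless on our instance. There, VaSSO with a fixed weight is more stable than SAM and also friendlier.
- **The optimal MSE.** In the same limit, and for stepsizes up to the standard tuned one, we find the minimax time-averaged MSE with its constant.

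**Notation.** Bold letters are vectors or matrices, $\|\cdot\|$ is the Euclidean norm, and $(s)_+=\max\{s,0\}$. Asymptotic notation refers to $T\to\infty$ with the problem constants fixed. It is uniform over instances and adversaries.

## 2 The known, the yardstick, and the challenge of variance suppression

We first recall the existing guarantees, then fix a measure of an adversary's strength, and finally explain why averaging can fail.

### 2.1 The known

An *instance* is a distribution of differentiable minibatch losses $f_{\mathcal B}$ on some $\mathbb R^d$, with $f=\mathbb E f_{\mathcal B}$. The minibatches $\mathcal B_t$ are i.i.d., and $\mathbf g_t=\nabla f_{\mathcal B_t}$. The generic SAM iteration is

$$\mathbf x_0=\mathbf 0,\qquad \mathbf x_{t+1}=\mathbf x_t-\eta\,\mathbf g_t(\mathbf x_t+\boldsymbol\epsilon_t),\qquad\|\boldsymbol\epsilon_t\|=\rho.\tag{1}$$

Starting from $\mathbf d_{-1}=\mathbf 0$, VaSSO uses

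$$\mathbf d_t=(1-\theta)\mathbf d_{t-1}+\theta\mathbf g_t(\mathbf x_t),\qquad\boldsymbol\epsilon_t=\rho\,\mathbf d_t/\|\mathbf d_t\|,\tag{2}$$

with an arbitrary direction if $\mathbf d_t=\mathbf 0$. The choice $\theta=1$ gives SAM.

**Assumption 1** (initial gap). $f(\mathbf 0)-\inf f\le\Delta$.

**Assumption 2** (smoothness). Every $\nabla f_{\mathcal B}$ is $L$-Lipschitz.

**Assumption 3** (variance). For all $\mathbf x$, $\mathbb E\nabla f_{\mathcal B}(\mathbf x)=\nabla f(\mathbf x)$ and $\mathbb E\|\nabla f_{\mathcal B}(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma^2$.

**Assumption 4** (curvature). For all $\mathbf x,\mathbf y$, $f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac\lambda2\|\mathbf y-\mathbf x\|^2$, where $0<\lambda\le L$.

The first three form the setting of Li and Giannakis (2023), and they imply the fourth with $\lambda=L$. We keep $\lambda$ separate because it determines the threshold. We set

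$$\eta=\eta_0/\sqrt T,\qquad a:=\eta\lambda,\qquad 0<\rho=o(T^{-1/4}).$$

This includes their choice $\rho=\rho_0/\sqrt T$ for every $\rho_0>0$.

They prove $\mathbb E\|\mathbf d_t-\nabla f(\mathbf x_t)\|^2\le\theta\sigma^2+\mathcal O(\theta^{-2}T^{-1/2})$, which is $\mathcal O(T^{-1/6})$ at the best $\theta$. With bounded gradients, the squared error improves to order $T^{-1/3}$ (T. Li et al., 2024; B. Li et al., 2025). A federated variant, whose average also drives the descent step, has time-averaged MSE $\mathcal O(T^{-1/2})$ (Xiao et al., 2026). However, the average of $\mathbb E\|\nabla f(\mathbf x_t)\|^2$ is itself $\mathcal O(T^{-1/2})$. Even at this last rate, constants decide whether an estimate is better than the zero vector.

### 2.2 The yardstick

**Definition 1** (local adversary). An adversary is *local* if $\boldsymbol\epsilon_t$ is a measurable function of independent private randomness and of the restrictions of $f_{\mathcal B_s}$ to the balls $\{\mathbf x:\|\mathbf x-\mathbf x_s\|\le\rho\}$, for $s\le t$. It may know $T$, $\eta$, $\rho$ and all problem constants.

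This covers SAM, VaSSO, arbitrary filters of past gradients, multistep ascent inside the ball, and rules that use minibatch Hessians.

The *ascent* of an adversary is $s_t:=\langle\nabla f(\mathbf x_t),\boldsymbol\epsilon_t\rangle/\rho$. The ideal value is $\|\nabla f(\mathbf x_t)\|$. With $T'=T-\lceil T^{3/4}\rceil$, define the *strength* $S\ge0$ and the *gradient size* $\Gamma\ge0$ by

$$S^2:=\frac1T\sum_{t<T}\mathbb E(s_t)_+^2,\qquad\Gamma^2:=\frac1T\sum_{t<T'}\mathbb E\|\nabla f(\mathbf x_t)\|^2.$$

Omitting a vanishing fraction of steps from $\Gamma$ gives the adversary time to react. Strength is the scale-free counterpart of MSE, because

$$\min_{c\ge0}\|c\,\boldsymbol\epsilon_t-\nabla f(\mathbf x_t)\|^2=\|\nabla f(\mathbf x_t)\|^2-(s_t)_+^2.$$

**Definition 2** (minimax strength). The minimax strength at level $\kappa>0$ is

$$V_T(\kappa,L):=\sup_{\text{local adversaries}}\ \inf\ \frac{S}{\sigma\sqrt a}.$$

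The infimum is over instances, in any dimension, that satisfy Assumptions 1–4 and on which the adversary's run has $\Gamma^2\ge\kappa a\sigma^2$.

For reference, SGD on $\frac\lambda2\|\mathbf x\|^2$ with additive noise of variance $\sigma^2$ settles at $\mathbb E\|\nabla f\|^2=a\sigma^2/(2-a)$. The usual noise floor is thus $\kappa=1/2$.

### 2.3 The challenge: past gradients have already been used

The gradients that VaSSO averages have also moved the iterate. On the quadratic above, with $\rho=0$,

$$\mathbb E\langle\nabla f(\mathbf x_{t+1}),\mathbf g_t(\mathbf x_t)\rangle=(1-a)\,\mathbb E\|\nabla f(\mathbf x_t)\|^2-a\sigma^2.$$

The signal in an old gradient still points uphill, while its noise now points downhill. The two effects cancel near $\kappa=1$. On a fixed bowl the cancellation is brief, since the gradient soon falls to the noise floor. A hard instance must maintain it for the whole run, and must not leak the gradient through other local information.

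## 3 The limit of variance suppression

This section states the minimax value and the two bounds behind it, followed by some consequences. All proofs are in Appendix A.

### 3.1 Instance design and strength analysis

**Theorem 1** (exact minimax strength). *Fix $\lambda,\sigma,\eta_0,\kappa>0$ and $\Delta>\frac12\lambda\eta_0^2\sigma^2\max\{\kappa,2\kappa-1\}$. Let $\eta=\eta_0/\sqrt T$ and $\rho=o(T^{-1/4})$. Then*

$$\lim_{L\to\infty}\liminf_{T\to\infty}V_T(\kappa,L)=\lim_{L\to\infty}\limsup_{T\to\infty}V_T(\kappa,L)=v(\kappa):=\begin{cases}0,&\kappa\le1,\\[1mm]\dfrac{\sqrt{2\kappa-1}-1}{\sqrt2},&\kappa>1.\end{cases}$$

For $\kappa\ge1$, the non-strict form of the condition on $\Delta$ is necessary for the level to be reachable at all (Lemma 6). The guaranteed share of the squared gradient is then $v(\kappa)^2/\kappa=1-\sqrt{2\kappa-1}/\kappa$. It equals $0$, $20\%$, $40\%$ and $72\%$ at $\kappa=1$, $2.5$, $5$ and $25$.

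**The hard instance.** Fix $K\ge1$ and $\alpha\in(0,\sigma)$, and put

$$\Lambda=1+\frac{2K^2\alpha^2}{\sigma^2-\alpha^2},\qquad k=Ka,\qquad R=\frac{k\alpha^2}{1-k},\qquad\gamma^2=\frac{a^2\alpha^2+kR}{a(2-a)},$$

$$p=\min\Big\{1,\frac{\eta^2(\sigma^2-\alpha^2)}{36\Lambda\rho^2}\Big\},\qquad b^2=\frac{\sigma^2-\alpha^2}p,\qquad h^2=\frac{kR}p,\qquad\ell=\eta b.$$

Let $N=T^4$ and $n=pT+(pT)^{2/3}$. Take an orthonormal basis $\mathbf e_0,\{\mathbf e_i,\mathbf e_i',\mathbf e_i''\}_{i=1}^N$ of $\mathbb R^{3N+1}$, and let $\boldsymbol\mu_i=\ell\mathbf e_i'+(h/\lambda)\mathbf e_i''$. With $\mathcal Z=\{\mathbf z\in[-1,1]^N:\|\mathbf z\|^2\le n\}$, define

$$\begin{aligned}\psi(\mathbf x)&=\max_{\mathbf z\in\mathcal Z}\sum_{i=1}^N\Big[z_i\langle\boldsymbol\mu_i,\mathbf x\rangle-\frac{\ell^2}3|z_i|-\frac{\ell^2}6z_i^2\Big],\\ f(\mathbf x)&=\frac\lambda2\|\mathbf x\|^2+\gamma\langle\mathbf e_0,\mathbf x\rangle-\lambda\psi(\mathbf x),\\ f_{\mathcal B}(\mathbf x)&=f(\mathbf x)+\varsigma\,\langle\alpha\mathbf e_i+\chi b\,\mathbf e_i',\mathbf x\rangle.\end{aligned}\tag{3}$$

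A minibatch $\mathcal B=(i,\varsigma,\chi)$ consists of a uniform index in $\{1,\dots,N\}$, a uniform sign and a Bernoulli($p$) variable, all independent. The *rotation* of (3) by an orthogonal matrix $\mathbf U$ has losses $f^{\mathbf U}_{\mathcal B}(\mathbf x)=f_{\mathcal B}(\mathbf U^\top\mathbf x)$.

With high probability, $f$ is an isotropic bowl of curvature $\lambda$ around every iterate. When $\chi=1$, the noise kicks the iterate along $\mathbf e_i'$ into a neighboring bowl. The new center is also displaced along $\mathbf e_i''$, a direction that has not yet been observed. The adversary must therefore track a random walk in noise. The quantities $k$ and $R$ play the roles of the steady-state Kalman gain and error.

**Theorem 2** (limit of local adversaries). *Suppose $L\ge4\Lambda\lambda$ and $\Delta>\frac12\lambda\eta_0^2K^2\alpha^2$, with $\eta,\rho$ as in Theorem 1. For large $T$, every rotation of (3) satisfies Assumptions 1–4. Moreover, for every local adversary:*

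1. *every rotation has $\Gamma^2=(1+o(1))\,a\alpha^2(1+K^2)/2$;*
2. *some rotation has $S\le\alpha\sqrt a\,(K-1)/\sqrt2+\mathcal O(\eta+\rho)$.*

The matching guarantee holds for every finite $L$.

**Theorem 3** (strength of VaSSO). *Fix $\kappa>1$, with $\eta,\rho$ as in Theorem 1, and run VaSSO with $\theta=\eta\lambda\sqrt{2\kappa-1}$. On every instance that satisfies Assumptions 1–4 and has $\Gamma^2\ge\kappa a\sigma^2$,*

$$S\ge\big(v(\kappa)-o(1)\big)\,\sigma\sqrt a.$$

The proof uses the fact that $\mathbf d_{t-1}$ is essentially a multiple of the vector from $\mathbf x_t$ to an average of earlier iterates. Above the threshold, the loss at those iterates exceeds $f(\mathbf x_t)$ by more than curvature can explain. This forces the vector to point uphill on average.

### 3.2 Additional perspectives on the threshold

**SAM can be the best adversary.** Below the threshold all local adversaries are weak on (3), so we compare them on a finer scale. Let $\bar s:=\frac1T\sum_{t<T}\mathbb Es_t$, where the expectation includes a Haar-distributed rotation.

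**Theorem 4** (memory does not help). *Fix $\kappa\in(0,1)$ and let $\eta=\eta_0/\sqrt T$. Suppose $L\ge4\lambda\frac{1+\kappa}{1-\kappa}$, $\Delta>\frac12\kappa\lambda\eta_0^2\sigma^2$ and $\rho\le(1-\kappa)\eta\sigma/9$. Consider (3) with $K=1$ and $\alpha^2=\kappa\sigma^2$, so that $\Gamma^2=(1+o(1))\kappa a\sigma^2$. Then:*

1. *every local adversary has $\bar s\le(1+o(1))\,\kappa a\sigma$;*
2. *SAM has $\bar s=(1+o(1))\,\kappa a\sigma$;*
3. *VaSSO with fixed $\theta\in(0,1)$ has $\bar s\le\big(\sqrt{\theta(2-\theta)}+o(1)\big)\,\kappa a\sigma$.*

Thus no local adversary achieves more than $\bar s/\Gamma=\mathcal O(T^{-1/4})$ on this instance. The weights $\theta=0.4$ and $\theta=0.2$ used by Li and Giannakis (2023) asymptotically retain at most $80\%$ and $60\%$ of SAM's ascent.

**Stability does not rank adversaries.** In their terminology, a slope $\mathbf v$ is $\delta$-stable when $\rho\,\mathbb E\big|\|\mathbf v\|-\|\nabla f(\mathbf x_t)\|\big|\le\delta$. In Theorem 4, the smallest such $\delta$ is $(1+o(1))\rho\sigma$ for SAM. For VaSSO it is at most $(\sqrt{\theta/(2-\theta)}+o(1))\rho\sigma$; see Appendix A.5. VaSSO is more stable here, as their theorem predicts, yet its adversary is friendlier.

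**The best possible MSE.** The same analysis settles the time-averaged form of their variance suppression theorem. For estimates $\mathbf v_t$, write $\mathrm{MSE}:=\frac1T\sum_{t<T}\mathbb E\|\mathbf v_t-\nabla f(\mathbf x_t)\|^2$.

**Corollary 1** (optimal variance suppression). *Let $\eta,\rho$ be as in Theorem 1, with $\eta_0^2\le2\Delta/(\lambda\sigma^2)$. Consider instances satisfying Assumptions 1–4.*

1. *VaSSO with $\theta=\sqrt{2\lambda\Delta/(\sigma^2T)}$ and $\mathbf v_t=(1-a/\theta)\mathbf d_t$ has $\mathrm{MSE}\le(1+o(1))\,\sigma\sqrt{2\lambda\Delta/T}$ on every instance.*
2. *Fix $c<1$. For large enough $L$ and then large $T$, every local adversary, with any estimates computed from the information in Definition 1, has $\mathrm{MSE}\ge c\,\sigma\sqrt{2\lambda\Delta/T}$ on some instance.*

**The tuned stepsize lies at the threshold.** The usual convergence bound $\Delta/(\eta T)+\eta\lambda\sigma^2/2$ is minimized at $\eta_0^2=2\Delta/(\lambda\sigma^2)$, where it equals $a\sigma^2$. With this stepsize, no level $\kappa>1$ is reachable for large $T$, and Theorem 1 gives value zero at every $\kappa<1$. The minimax estimate in Corollary 1 is then the zero vector.

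**Finite smoothness.** The limit $L\to\infty$ is needed only for exact constants. With $\Delta$ as in Theorem 1, Theorem 2 gives $V_T(\kappa,L)\to0$ whenever $\kappa<(L-4\lambda)/(L+4\lambda)$.

Under Assumptions 1–3 alone, apply Theorem 2 with curvature $L/12$, $K=1$ and $\alpha^2=\sigma^2/2$. If $\Delta>L\eta_0^2\sigma^2/48$, every local adversary has $S/\Gamma\to0$ on some instance with $\Gamma^2\sim\eta L\sigma^2/24$. Theorem 3 with $\lambda=L$ applies at every level above $\eta L\sigma^2$.

## 4 Other related works

**Lower bounds.** The closest construction is that of Drori and Shamir (2020), from whom we borrow the idea of sending each step's noise along a new coordinate and shaping the loss there. Their nonconvex instance has the same gradient at all iterates, so averaging recovers its direction. Hiding coordinates by a random rotation is also standard; see, e.g., Arjevani et al. (2023). These works, and the SAM lower bounds of Si and Yun (2023), concern convergence. We know of no earlier minimax result for the quality of the adversary.

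**Filtering and momentum.** Exponential smoothing is the optimal linear predictor of a random walk observed in noise (Muth, 1960). Lemma 5 is a geometric form of the corresponding Riccati recursion (Kalman, 1960). Vuckovic (2018) filters gradients under a postulated state-space model, and Sahu et al. (2026) prove tracking lower bounds for objectives that change over time. In (3) the objective is fixed and the minibatch noise produces the motion. Theorem 3 shows that this model is asymptotically least favorable in the whole class. Negative correlation between successive gradients underlies the stationarity test of Pflug (1983), and Becker et al. (2024) observe it for momentum in neural networks.

**Limitations and possible extensions.** Our instance depends on $T$, $\eta$ and $\rho$, has dimension polynomial in $T$, and does not have a Lipschitz Hessian. The impossibility results do not cover extra minibatches, or evaluations of one minibatch at iterates more than $\rho$ apart, as in STORM (Cutkosky and Orabona, 2019). Our guarantees are time averages, and $S$ does not penalize downhill steps. The exact minimax value at finite $L/\lambda$ remains open. We make no claim about generalization, for which the noise in the perturbation may itself be useful (T. Li et al., 2024).

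## 5 Concluding remarks

For local adversaries and large $L/\lambda$, variance suppression has a sharp worst-case threshold at twice the noise floor of SGD. Above it, the simple average in VaSSO is asymptotically minimax optimal when its weight is matched to the stepsize, the curvature and the gradient level. Below it, no local adversary can guarantee a constant share of the population gradient, and at small radii there are losses on which SAM is already asymptotically the strongest.

## Appendix A. Missing proofs

Throughout, $T$ is large, and in particular $k\le1/2$. Let $\mu=\|\boldsymbol\mu_i\|$. Direct substitution in the parameters of (3) gives

$$\frac{\mu^2}{\ell^2}=1+\frac{K^2\alpha^2}{(1-k)(\sigma^2-\alpha^2)}\le\Lambda,\qquad\ell^2\ge36\Lambda\rho^2,\qquad\text{hence}\quad2\rho\mu\le\frac{\ell^2}3,\tag{4}$$

$$\gamma^2\sim\frac{a\alpha^2(1+K^2)}2,\qquad\gamma^2-R=\frac{a\alpha^2(K-1)^2}{(1-k)(2-a)},\qquad\frac1p=\mathcal O\Big(1+\frac{\rho^2}{\eta^2}\Big)=o(\sqrt T).\tag{5}$$

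### A.1 Useful lemmas

Lemmas 1–5 concern (3) under the hypotheses of Theorem 2. Lemmas 6 and 7 concern arbitrary instances satisfying Assumptions 1–4.

**Lemma 1.** *Every rotation of (3) satisfies Assumptions 1–4.*

*Proof.* The assumptions are rotation invariant. The noise is additive and centered, with variance $\alpha^2+pb^2=\sigma^2$. Assumption 4 holds because $\psi$ is convex.

The penalty on $\mathbf z$, including the indicator of $\mathcal Z$, is $\ell^2/3$-strongly convex. Its conjugate therefore has a $3/\ell^2$-Lipschitz gradient, equal to the maximizer $\mathbf z(\mathbf x)$. Since the $\boldsymbol\mu_i$ are orthogonal, $\nabla\psi(\mathbf x)=\sum_iz_i(\mathbf x)\boldsymbol\mu_i$ is $3\mu^2/\ell^2$-Lipschitz. By (4), $\nabla f_{\mathcal B}$ has Lipschitz constant at most $\lambda(1+3\Lambda)\le L$.

Finally, $f(\mathbf 0)=0$, and the penalty is at least $\ell^2\|\mathbf z\|^2/2$ on $\mathcal Z$. Minimizing over $\mathbf x$ for each fixed $\mathbf z$ yields

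$$-\inf f\le\frac{\gamma^2}{2\lambda}+\frac\lambda2(\mu^2-\ell^2)n=\frac{\gamma^2+h^2n}{2\lambda}\longrightarrow\frac12\lambda\eta_0^2K^2\alpha^2<\Delta.\qquad\square$$

Write $\mathcal B_t=(i_t,\varsigma_t,\chi_t)$. Let $\mathcal G$ be the event that $i_0,\dots,i_{T-1}$ are distinct and $\sum_{t<T}\chi_t\le n$.

**Lemma 2.** *We have $\mathbb P(\mathcal G^c)=\mathcal O(T^{-2})$. For every adversary and rotation, the population and minibatch gradients at $\mathbf x_t$ surely have norm $\mathcal O(T^{1/4})$.*

*Proof.* A union bound and the Chernoff bound give $\mathbb P(\mathcal G^c)\le T^2/N+\exp(-(pT)^{1/3}/3)$, and $pT\ge\sqrt T$ by (5).

In unrotated coordinates, with $\boldsymbol\xi_t$ denoting the gradient noise, (1) reads

$$\mathbf x_{t+1}=(1-a)\mathbf x_t+a\big[\nabla\psi(\mathbf x_t+\boldsymbol\epsilon_t)-\boldsymbol\epsilon_t-(\gamma\mathbf e_0+\boldsymbol\xi_t)/\lambda\big].$$

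Here $\|\nabla\psi\|\le\mu\sqrt n=\mathcal O(1)$ and $\|\boldsymbol\xi_t\|\le\alpha+b=\mathcal O(T^{1/4})$. Thus $\|\mathbf x_t\|=\mathcal O(T^{1/4})$, and the gradient bounds follow. $\square$

Let $(\mathbf q_t,\mathbf q_t',\mathbf q_t'')=\varsigma_t(\mathbf e_{i_t},\mathbf e_{i_t}',\mathbf e_{i_t}'')$. Define the following sequences, which depend on neither the adversary nor the rotation:

$$\mathbf u_0=\gamma\mathbf e_0,\qquad\mathbf u_{t+1}=(1-a)\mathbf u_t-a\alpha\mathbf q_t+h\chi_t\mathbf q_t'',\tag{6}$$

$$\tilde{\mathbf g}_t=\mathbf u_t+\alpha\mathbf q_t+b\chi_t\mathbf q_t',\qquad\mathbf y_t=-\eta\sum_{s<t}\tilde{\mathbf g}_s.$$

**Lemma 3.** *On $\mathcal G$, for $t<T$ and $\|\mathbf x-\mathbf y_t\|\le2\rho$, we have $\nabla f(\mathbf x)=\mathbf u_t+\lambda(\mathbf x-\mathbf y_t)$. Under rotation $\mathbf U$, the iterates are $\mathbf x_t=\mathbf U\mathbf y_t+\mathbf w_t$, where*

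$$\mathbf w_0=\mathbf 0,\qquad\mathbf w_{t+1}=(1-a)\mathbf w_t-a\boldsymbol\epsilon_t,\qquad\|\mathbf w_t\|\le\rho.\tag{7}$$

*In particular, $\nabla f^{\mathbf U}(\mathbf x_t)=\mathbf U\mathbf u_t+\lambda\mathbf w_t$ and $\mathbf g_t(\mathbf x_t)=\mathbf U\tilde{\mathbf g}_t+\lambda\mathbf w_t$.*

*Proof.* Let $\mathbf m_t=-\sum_{s<t}\chi_s\varsigma_s\boldsymbol\mu_{i_s}$. Comparing increments, and using $\lambda\ell=ab$, shows that $\mathbf u_t=\mathbf u_0+\lambda(\mathbf y_t-\mathbf m_t)$.

Call $i$ *active* if $i=i_s$ for some $s<t$ with $\chi_s=1$. For such an index,

$$\varsigma_s\langle\boldsymbol\mu_i,\mathbf y_t\rangle=-\mu^2+(h/\lambda)^2(1-a)^{t-1-s}\le-\ell^2.$$

For every other index, $\langle\boldsymbol\mu_i,\mathbf y_t\rangle=0$. By (4), replacing $\mathbf y_t$ with $\mathbf x$ changes each of these inner products by at most $\ell^2/3$.

The maximizer of $zc-\ell^2|z|/3-\ell^2z^2/6$ over $[-1,1]$ is $0$ if $|c|\le\ell^2/3$, and is $\operatorname{sign}c$ if $|c|\ge2\ell^2/3$. So the maximizer over the cube has $z_{i_s}=-\varsigma_s$ at active indices and zeros elsewhere. On $\mathcal G$ it belongs to $\mathcal Z$. Hence $\nabla\psi(\mathbf x)=\mathbf m_t$, which proves the first claim.

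If $\|\mathbf w_t\|\le\rho$, then $\mathbf x_t+\boldsymbol\epsilon_t$ lies within $2\rho$ of $\mathbf U\mathbf y_t$. Therefore $\mathbf g_t(\mathbf x_t+\boldsymbol\epsilon_t)=\mathbf U\tilde{\mathbf g}_t+\lambda(\mathbf w_t+\boldsymbol\epsilon_t)$, and (7) follows by induction. $\square$

Let $\mathbf P_t$ be the orthogonal projection onto $\operatorname{span}\{\tilde{\mathbf g}_s:s\le t\}$.

**Lemma 4.** *Fix minibatches in $\mathcal G$ and the private randomness, and let $\mathbf U$ be Haar distributed. Every local adversary, and every estimate $\mathbf v_t$ based on the same information, satisfies*

$$\mathbb E_{\mathbf U}\langle\mathbf U\mathbf u_t,\boldsymbol\epsilon_t\rangle\le\rho\|\mathbf P_t\mathbf u_t\|,\qquad\mathbb E_{\mathbf U}\langle\mathbf U\mathbf u_t,\boldsymbol\epsilon_t\rangle^2\le\rho^2\Big(\|\mathbf P_t\mathbf u_t\|^2+\frac{\|\mathbf u_t\|^2}N\Big),$$

$$\mathbb E_{\mathbf U}\|\mathbf v_t-\nabla f^{\mathbf U}(\mathbf x_t)\|^2\ge\|(\mathbf I-\mathbf P_t)\mathbf u_t\|^2.$$

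*Proof.* By Lemma 3, on the ball inspected at time $s$,

$$f^{\mathbf U}_{\mathcal B_s}(\mathbf x)=f_{\mathcal B_s}(\mathbf y_s)+\langle\mathbf U\tilde{\mathbf g}_s,\mathbf x-\mathbf U\mathbf y_s\rangle+\tfrac\lambda2\|\mathbf x-\mathbf U\mathbf y_s\|^2.$$

The first term does not depend on $\mathbf U$, and $\mathbf U\mathbf y_s=-\eta\sum_{j<s}\mathbf U\tilde{\mathbf g}_j$. By induction, $\mathbf w_t$, $\boldsymbol\epsilon_t$ and $\mathbf v_t$ are functions of $(\mathbf U\tilde{\mathbf g}_s)_{s\le t}$.

Condition on these vectors. Then $\mathbf U\mathbf P_t\mathbf u_t$ is fixed. By Haar invariance, $\mathbf U(\mathbf I-\mathbf P_t)\mathbf u_t$ is uniform on a centered sphere in a subspace of dimension at least $3N+1-T\ge N$. It has mean zero and covariance at most $(\|\mathbf u_t\|^2/N)\mathbf I$. All three inequalities follow. $\square$

Let $F(r)=r\alpha^2/(r+\alpha^2)$. Starting from $H_0=R_0=\gamma^2$, define

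$$H_{t+1}=(1-a)^2H_t+a^2\alpha^2+h^2\chi_t,\qquad R_{t+1}=F(R_t)+h^2\chi_t.$$

**Lemma 5.** *If the indices are distinct, then $\|\mathbf u_t\|^2=H_t$ and $\|(\mathbf I-\mathbf P_t)\mathbf u_t\|^2\ge F(R_t)$. Moreover, $0\le F(R_t)\le H_t=\mathcal O(1)$ surely, and*

$$\mathbb EH_t=\gamma^2,\qquad\mathbb EF(R_t)\ge R-2kR/p.$$

*Proof.* With distinct indices, the three terms in (6) are orthogonal, so $\|\mathbf u_t\|^2=H_t$.

Let $\mathcal W_t=\operatorname{span}\{\mathbf u_s+\alpha\mathbf q_s:s<t\}$, and let $\mathbf u_t^\perp$ be the component of $\mathbf u_t$ orthogonal to $\mathcal W_t$. We show by induction that $\|\mathbf u_t^\perp\|^2=R_t$. The vector $\mathbf q_t$ is orthogonal to $\mathbf u_t$ and to $\mathcal W_t$, so $\mathcal W_{t+1}=\mathcal W_t\oplus\operatorname{span}\{\mathbf u_t^\perp+\alpha\mathbf q_t\}$. Hence

$$\operatorname{dist}^2(\mathbf u_t,\mathcal W_{t+1})=R_t-\frac{R_t^2}{R_t+\alpha^2}=F(R_t).$$

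Modulo $\mathcal W_{t+1}$ we have $\mathbf u_{t+1}=\mathbf u_t+h\chi_t\mathbf q_t''$, and $\mathbf q_t''$ is orthogonal to $\mathbf u_t$ and to $\mathcal W_{t+1}$. This completes the induction.

The range of $\mathbf P_t$ lies in $\mathcal W_{t+1}\oplus\operatorname{span}\{\mathbf e_i'\}_i$, and the second summand is orthogonal to $\mathbf u_t$. Thus $\|(\mathbf I-\mathbf P_t)\mathbf u_t\|^2\ge F(R_t)$. Every sequence $(\chi_t)$ can occur with distinct indices, so $F(R_t)\le H_t$ surely. Also $H_t\le\gamma^2+(a^2\alpha^2+h^2)/a=\mathcal O(1)$. The identity $ph^2=kR$ gives $\mathbb EH_t=\gamma^2$.

For the last bound, let $r_t$ follow the recursion of $R_t$ from $r_0=R$. Since $F$ is increasing and $R\le\gamma^2$, we have $0\le r_t\le R_t$. Put $\zeta_t=r_t-R$. The identities $R/(R+\alpha^2)=k$ and $R-F(R)=ph^2$ give

$$\zeta_{t+1}-h^2(\chi_t-p)=\frac{(1-k)\alpha^2}{r_t+\alpha^2}\,\zeta_t=(1-k)^2\Big(\zeta_t-\frac{\zeta_t^2}{r_t+\alpha^2}\Big).$$

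As $\chi_t$ is independent of $\zeta_t$, the first equality yields $\mathbb E\zeta_{t+1}^2\le(1-k)\mathbb E\zeta_t^2+ph^4$. So $\mathbb E\zeta_t^2\le kR^2/p$. The second equality, together with $(1-k)R=k\alpha^2$, then yields

$$-\mathbb E\zeta_{t+1}\le(1-k)^2(-\mathbb E\zeta_t)+(1-k)k^2R/p.$$

By induction $-\mathbb E\zeta_t\le kR/p$. Finally, $\mathbb EF(R_t)\ge\mathbb EF(r_t)=\mathbb Er_{t+1}-kR\ge R-2kR/p$. $\square$

For general instances, write $\nabla_t=\nabla f(\mathbf x_t)$ and $\hat{\mathbf g}_t=\mathbf g_t(\mathbf x_t+\boldsymbol\epsilon_t)$, so that $\|\hat{\mathbf g}_t-\mathbf g_t(\mathbf x_t)\|\le L\rho=o(\sqrt a)$. When needed, continue the run beyond $T$ with the same parameters. For $\tau\le2T$, put

$$[Z_t]_\tau=\frac1T\sum_{t<\tau}\mathbb EZ_t,\qquad G_\tau^2=[\|\nabla_t\|^2]_\tau.$$

The next lemma is the standard descent argument of Ghadimi and Lan (2013).

**Lemma 6.** *For every local adversary, $G_{2T}^2=\mathcal O(a)$. If $\tau=(1+o(1))T$, then $[\|\hat{\mathbf g}_t\|^2]_\tau\le\sigma^2+o(1)$ and*

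$$G_\tau^2\le\frac\Delta{\eta T}+\frac{a\sigma^2}2+o(a).$$

*Proof.* Assumption 4 gives

$$f(\mathbf x_{t+1})-f(\mathbf x_t)\le-\eta\langle\nabla_t,\hat{\mathbf g}_t\rangle+\tfrac{\eta a}2\|\hat{\mathbf g}_t\|^2.\tag{8}$$

By Assumption 3 and the Cauchy–Schwarz and Minkowski inequalities,

$$[\langle\nabla_t,\hat{\mathbf g}_t\rangle]_\tau\ge G_\tau^2-\sqrt2L\rho G_\tau,\qquad[\|\hat{\mathbf g}_t\|^2]_\tau^{1/2}\le(\sigma^2\tau/T+G_\tau^2)^{1/2}+\sqrt2L\rho.$$

Summing (8) gives $[\langle\nabla_t,\hat{\mathbf g}_t\rangle]_\tau\le\Delta/(\eta T)+\frac a2[\|\hat{\mathbf g}_t\|^2]_\tau$. Since $\Delta/(\eta T)=\mathcal O(a)$ and $\rho=o(\sqrt a)$, these three inequalities imply $G_\tau^2=\mathcal O(a)$. Substituting this back gives the other claims. $\square$

**Lemma 7.** *Run VaSSO with $\theta=Ka$ for a fixed $K>0$. Let $J$ be a set of $\lceil T^{3/4}\rceil$ consecutive integers, all within $\lceil T^{3/4}\rceil$ of $T$. There is $\tau\in J$ for which $A=[\langle\nabla_t,\mathbf d_t\rangle]_\tau$ and $D^2=[\|\mathbf d_t\|^2]_\tau$ satisfy*

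$$D^2\le A+\frac{Ka\sigma^2}2+o(a),\qquad A\ge\frac K{K+1}\,(G_\tau^2-a\sigma^2)-o(a).\tag{9}$$

*Proof.* Let $\beta=1-\theta$. Define $\hat{\mathbf d}_t=\beta\hat{\mathbf d}_{t-1}+\theta\hat{\mathbf g}_t$ with $\hat{\mathbf d}_{-1}=\mathbf 0$, so that $\|\hat{\mathbf d}_t-\mathbf d_t\|\le L\rho$.

*Choice of $\tau$.* By Assumption 3 and convexity,

$$\mathbb E\|\mathbf d_t\|^2\le\beta\,\mathbb E\|\mathbf d_{t-1}\|^2+\theta\,\mathbb E\|\nabla_t\|^2+\theta^2\sigma^2.$$

Summing and applying Lemma 6 gives $[\|\mathbf d_t\|^2]_{2T}=\mathcal O(a)$, and the same bound follows for $\hat{\mathbf d}_t$. By averaging over $J$, some $\tau\in J$ satisfies

$$\mathbb E\|\nabla_\tau\|^2+\mathbb E\|\hat{\mathbf d}_{\tau-1}\|^2=\mathcal O(aT^{1/4}).\tag{10}$$

The quantities $G_\tau^2$, $D^2$ and $|A|$ are all $\mathcal O(a)$.

*First inequality.* Square the identity $\beta\mathbf d_{t-1}=\mathbf d_t-\theta\mathbf g_t(\mathbf x_t)$, and use $\mathbb E\langle\mathbf d_t,\mathbf g_t(\mathbf x_t)-\nabla_t\rangle=\theta\,\mathbb E\|\mathbf g_t(\mathbf x_t)-\nabla_t\|^2$. This gives

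$$\mathbb E\|\mathbf d_t\|^2-\beta^2\mathbb E\|\mathbf d_{t-1}\|^2\le2\theta\,\mathbb E\langle\nabla_t,\mathbf d_t\rangle+\theta^2\sigma^2.$$

Summing over $t<\tau$ yields $(2-\theta)D^2\le2A+\theta\sigma^2\tau/T$, which implies the first inequality.

*Second inequality.* Define probability weights on time indices as follows: $\pi_0$ is the point mass at $0$, and $\pi_{t+1}$ is $\beta\pi_t$ plus mass $\theta$ at $t$. By induction,

$$\sum_s\pi_t(s)(\mathbf x_s-\mathbf x_t)=\frac\eta\theta\,\hat{\mathbf d}_{t-1}.$$

Introduce the potential

$$W_t=\sum_s\pi_t(s)\Big[f(\mathbf x_t)-f(\mathbf x_s)+\frac\lambda2\|\mathbf x_s-\mathbf x_t\|^2\Big].$$

Then $W_0=0$, and Assumption 4 gives

$$W_t\ge-\frac\eta\theta\langle\nabla_t,\hat{\mathbf d}_{t-1}\rangle.\tag{11}$$

Expanding $\mathbf x_s-\mathbf x_{t+1}=(\mathbf x_s-\mathbf x_t)+\eta\hat{\mathbf g}_t$ gives the exact recursion

$$W_{t+1}=\beta W_t+f(\mathbf x_{t+1})-f(\mathbf x_t)+\frac{\beta\eta}K\langle\hat{\mathbf d}_{t-1},\hat{\mathbf g}_t\rangle+\frac{\eta a}2\|\hat{\mathbf g}_t\|^2.$$

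Apply (8), and bound $-\theta W_t$ by (11). We obtain

$$\frac{W_{t+1}-W_t}\eta\le\langle\nabla_t,\hat{\mathbf d}_{t-1}\rangle+\frac\beta K\langle\hat{\mathbf d}_{t-1},\hat{\mathbf g}_t\rangle-\langle\nabla_t,\hat{\mathbf g}_t\rangle+a\|\hat{\mathbf g}_t\|^2.\tag{12}$$

Now apply $[\cdot]_\tau$. By (10) and (11), the left side becomes

$$\frac{\mathbb EW_\tau}{\eta T}\ge-\mathcal O\Big(\frac{aT^{1/4}}{\theta T}\Big)=-o(a).$$

On the right, $\nabla_t$ and $\hat{\mathbf d}_{t-1}$ are independent of $\mathcal B_t$. In the inner products we may therefore replace $\hat{\mathbf g}_t$ by $\nabla_t$, and then $\hat{\mathbf d}_{t-1}$ by $\mathbf d_{t-1}$, at total cost $\mathcal O(\rho\sqrt a)=o(a)$. Also, $A=\beta[\langle\nabla_t,\mathbf d_{t-1}\rangle]_\tau+\theta G_\tau^2$, so $[\langle\nabla_t,\mathbf d_{t-1}\rangle]_\tau=A+o(a)$. With Lemma 6, inequality (12) becomes

$$0\le(1+1/K)A-G_\tau^2+a\sigma^2+o(a).\qquad\square$$

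### A.2 Proof of Theorem 2

Lemma 1 verifies the assumptions. By Lemmas 3 and 5, $\big|\|\nabla f^{\mathbf U}(\mathbf x_t)\|-\sqrt{H_t}\big|\le\lambda\rho=o(\gamma)$ on $\mathcal G$. By Lemmas 2 and 5, the event $\mathcal G^c$ contributes $\mathcal O(T^{-3/2})$ to both $\mathbb E\|\nabla f^{\mathbf U}(\mathbf x_t)\|^2$ and $\mathbb EH_t$. Since $\mathbb EH_t=\gamma^2$, we get $\Gamma=(1+o(1))\gamma$ for every $\mathbf U$. Part 1 now follows from (5).

For part 2, draw $\mathbf U$ from the Haar measure. On $\mathcal G$,

$$|s_t|\le|\langle\mathbf U\mathbf u_t,\boldsymbol\epsilon_t\rangle|/\rho+\lambda\rho,\qquad\|\mathbf P_t\mathbf u_t\|^2\le H_t-F(R_t).$$

The variable $H_t-F(R_t)$ is nonnegative everywhere, and its mean is at most $\gamma^2-R+2kR/p$. Lemmas 2 and 4 and Minkowski's inequality give

$$(\mathbb E_{\mathbf U}S^2)^{1/2}\le\sqrt{\gamma^2-R}+\sqrt{2kR/p}+\gamma/\sqrt N+\lambda\rho+\mathcal O(T^{-3/4}).$$

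By (5), the right side equals $\alpha\sqrt a(K-1)/\sqrt2+\mathcal O(\eta+\rho)$. Some rotation has $S^2$ no larger than its mean. $\square$

### A.3 Proof of Theorem 3

Apply Lemma 7 with $K=\sqrt{2\kappa-1}$ and $J=\{T',\dots,T-1\}$. Then $G_\tau^2\ge\Gamma^2\ge\kappa a\sigma^2$. Since $\kappa-1=(K^2-1)/2$, (9) gives

$$A\ge\tfrac12K(K-1)\,a\sigma^2-o(a)>0.$$

Because $\langle\nabla_t,\mathbf d_t\rangle=s_t\|\mathbf d_t\|\le(s_t)_+\|\mathbf d_t\|$ and $\tau\le T$, Cauchy–Schwarz gives $A\le SD$. The map $A\mapsto A/\sqrt{A+c}$ is increasing for $A,c>0$. Using (9) again,

$$S\ge\frac A{\sqrt{A+Ka\sigma^2/2+o(a)}}\ge\Big(\frac{K-1}{\sqrt2}-o(1)\Big)\sigma\sqrt a.\qquad\square$$

### A.4 Proof of Theorem 1

The bound $\liminf_TV_T(\kappa,L)\ge v(\kappa)$ is trivial for $\kappa\le1$. For $\kappa>1$ it is Theorem 3. It remains to bound $V_T$ from above.

If $\kappa<1$, take $K=1$ and $\alpha^2=\kappa'\sigma^2$, where $\kappa'\in(\kappa,1)$ satisfies $\Delta>\frac12\kappa'\lambda\eta_0^2\sigma^2$. For $L\ge4\Lambda\lambda$ and large $T$, Theorem 2 gives each local adversary an instance with $\Gamma^2\ge\kappa a\sigma^2$ and $S=\mathcal O(\eta+\rho)=o(\sqrt a)$. Hence $V_T\to0$.

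If $\kappa\ge1$, take any $K>\sqrt{2\kappa-1}$ with $\Delta>\frac12\lambda\eta_0^2K^2\sigma^2$. Choose $\alpha<\sigma$ such that $\alpha^2(1+K^2)/2>\kappa\sigma^2$. Theorem 2 gives $\limsup_TV_T(\kappa,L)\le(K-1)/\sqrt2$ for all $L\ge4\Lambda\lambda$. Let $L\to\infty$, and then let $K\downarrow\sqrt{2\kappa-1}$. $\square$

### A.5 Proof of Theorem 4

Here $\Lambda=(1+\kappa)/(1-\kappa)$, so Theorem 2 applies. The bound on $\rho$ gives $p=1$. Also $H_t=\gamma^2=R=a\alpha^2/(1-a)$ for all $t$. By Lemma 2, the event $\mathcal G^c$ contributes $o(a)$ to $\bar s$, so we work on $\mathcal G$.

From (6),

$$\langle\mathbf u_{t+1},\tilde{\mathbf g}_t\rangle=(1-a)\gamma^2-a\alpha^2=0,\qquad\langle\mathbf u_{t+1},\tilde{\mathbf g}_s\rangle=(1-a)\langle\mathbf u_t,\tilde{\mathbf g}_s\rangle\quad(s<t).$$

Thus $\mathbf u_t$ is orthogonal to every earlier $\tilde{\mathbf g}_s$. So are $\mathbf q_t$ and $\mathbf q_t'$. The vectors $\tilde{\mathbf g}_t$ are therefore pairwise orthogonal, each with squared norm $\gamma^2+\sigma^2$, and

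$$\|\mathbf P_t\mathbf u_t\|=s^*:=\frac{\gamma^2}{\sqrt{\gamma^2+\sigma^2}}=(1+o(1))\,\kappa a\sigma.$$

*Part 1.* By (7), $\|\mathbf w_{t+1}\|^2\le\|\mathbf w_t\|^2-2a(1-a)\langle\mathbf w_t,\boldsymbol\epsilon_t\rangle+a^2\rho^2$. Telescoping gives

$$\frac1T\sum_{t<T}\frac{\lambda\langle\mathbf w_t,\boldsymbol\epsilon_t\rangle}\rho\le\frac{\lambda a\rho}{2(1-a)}=o(a).\tag{13}$$

Since $\rho s_t=\langle\mathbf U\mathbf u_t+\lambda\mathbf w_t,\boldsymbol\epsilon_t\rangle$, Lemma 4 and (13) give $\bar s\le s^*+o(a)$.

*Part 2.* For both SAM and VaSSO, induction shows that $\mathbf w_t\in\operatorname{span}\{\mathbf U\tilde{\mathbf g}_s:s<t\}$. Hence $\mathbf w_0,\dots,\mathbf w_t$ are orthogonal to $\mathbf U\mathbf u_t$ and to $\mathbf U\tilde{\mathbf g}_t$. For SAM, it follows that

$$s_t=\frac{\gamma^2+\lambda^2\|\mathbf w_t\|^2}{\sqrt{\gamma^2+\sigma^2+\lambda^2\|\mathbf w_t\|^2}}\ge s^*.$$

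Together with part 1, this proves part 2.

*Part 3.* For VaSSO, $\mathbf d_t=\theta\sum_{s\le t}(1-\theta)^{t-s}(\mathbf U\tilde{\mathbf g}_s+\lambda\mathbf w_s)$. By orthogonality, $\langle\mathbf U\mathbf u_t,\mathbf d_t\rangle=\theta\gamma^2$. Moreover, uniformly in $t$,

$$\|\mathbf d_t\|=(1+o(1))\,\sigma\sqrt{\frac{\theta\,\big(1-(1-\theta)^{2t+2}\big)}{2-\theta}}.\tag{14}$$

The average of $\theta\gamma^2/\|\mathbf d_t\|$ over $t<T$ is therefore $(\sqrt{\theta(2-\theta)}+o(1))\kappa a\sigma$. Adding (13) proves part 3. $\square$

The stability values quoted in Section 3.2 follow from (14), which also holds for $\theta=1$. Indeed, $\|\nabla f^{\mathbf U}(\mathbf x_t)\|=o(1)$ on $\mathcal G$, and $\mathcal G^c$ is negligible by Lemma 2.

### A.6 Proof of Corollary 1

Let $K=\sqrt{2\Delta/(\lambda\eta_0^2\sigma^2)}\ge1$. Then

$$\theta=Ka,\qquad\frac\Delta{\eta T}=\frac{K^2a\sigma^2}2,\qquad Ka\sigma^2=\sigma\sqrt{2\lambda\Delta/T}.$$

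For part 1, apply Lemma 7 with $J$ starting at $T$, and put $\omega=1-1/K$. Since $\tau\ge T$ and $2\omega-\omega^2=1-K^{-2}\ge0$, (9) gives

$$\mathrm{MSE}\le G_\tau^2-2\omega A+\omega^2D^2\le\frac1K\Big(G_\tau^2+\frac{K^2-1}2\,a\sigma^2\Big)+o(a).$$

By Lemma 6, $G_\tau^2\le\frac12(K^2+1)a\sigma^2+o(a)$. Hence $\mathrm{MSE}\le Ka\sigma^2+o(a)$.

For part 2, use (3) with this $K$ and with $\alpha\in(0,\sigma)$ such that $\alpha^2>c\sigma^2$. The hypotheses of Theorem 2 hold once $L\ge4\Lambda\lambda$. By Lemmas 2, 4 and 5,

$$\mathbb E_{\mathbf U}\,\mathrm{MSE}\ge R-2kR/p-\mathcal O(T^{-2})=(1-o(1))\,Ka\alpha^2.$$

For large $T$, some rotation therefore has $\mathrm{MSE}\ge cKa\sigma^2$. $\square$
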